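# Classifying the Uniformly Continuous, Rate-Independent Fundamental Tasks of Hamilton-Jacobi Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of the generalized reach-avoid (GRA) task obeys dynamic programming without state augmentation. We prove a converse. Consider any finite-horizon performance functional that is a uniformly continuous, rate-independent function of a predicate signal with values in a compact convex set. Its value function obeys dynamic programming for every system if and only if the functional is locally a GRA functional, up to a state-dependent relabeling of scores. No smoothness or min-max structure is assumed. If no predicate value decides the score outright, one GRA instance represents the task globally. Otherwise a task can count laps around the deciding values, and we give a fundamental task of this kind that is not a GRA task. For continuous dynamics, the canonical reachability PDE, imposed locally, characterizes the value function of every fundamental task in the class. We also show that no functional in the class makes a nondegenerate reach-always-avoid or reach-reach task fundamental.

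## I. Introduction

Hamilton-Jacobi reachability (HJR) turns a control specification into a differential game. A performance functional scores each trajectory, and the value of the game shows where a positive score can be guaranteed against a disturbance. The method is most useful when one function of state and time carries everything that dynamic programming needs.

Five classical tasks have this property: the terminal-set task [2], the reach and avoid tasks [3], and the constrained terminal-set and reach-avoid tasks [4], [5]. Hirsch, Sharpless, Lee, and Herbert [1] showed that all five are instances of the generalized reach-avoid (GRA) task. They asked whether there are further fundamental tasks, and in what sense the GRA completes the list. Their completeness result says that every sufficiently regular solution of the canonical double-obstacle PDE is a GRA value function.

That result takes the PDE as given. It does not rule out other functionals, built from sums, products, or smooth substitutes for min and max, that obey dynamic programming and lead to other equations. Likewise, the decompositions in [6]–[9] use several value functions for a composite task, and they start from its usual robustness metric. They do not say whether a better functional would need only one. Three questions therefore remain:

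- Which performance functionals obey dynamic programming on the original state space?
- Do their value functions always solve the canonical PDE?
- Can a change of functional turn a standard composite task into a fundamental one?

We answer these questions for functionals of a signal in a compact convex predicate space that are *uniformly continuous* and *rate-independent*. The first condition says that small predicate errors cause small score errors. The second excludes integrated running costs but allows moving targets and obstacles.

**Primary contributions.** Within this class, we prove the following.

- A task is fundamental if and only if it is locally a GRA task, up to a relabeling of scores. If no predicate value decides the score, it is a relabeled GRA task globally (Theorem 1).
- For continuous dynamics, the value function of every fundamental task is characterized by the canonical PDE, written in local charts (Theorem 2).
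- A fundamental task can count repetitions of a loop only if the loop winds around decided predicate values (Corollary 1). Such tasks exist, so the GRA does not complete the list globally (Example 2).
- Every task that obeys Bellman's principle of optimality is a state-dependent monotone function of a fundamental task (Corollary 2). None of these represents a nondegenerate reach-always-avoid or reach-reach task (Example 1).

The link between monotone recursions and dynamic programming is well known. Jones and Peet [10] derive a Bellman equation for monotonically backward separable costs, and a related monotonicity condition appears in the work of Gimbert and Zielonka on memoryless strategies [11]. In discrete time the monotone maps in such a recursion can be chosen freely. Our point is that along continuous signals they are rigid.

The closest mathematical precedent is in hysteresis theory. Read backward in time, the GRA recursion is a generalized play operator. The identification theorem of Krasnosel'skii and Pokrovskii [12] characterizes operators of this type by qualitative axioms when the input is *scalar*. With a vector of predicates, one must also show that small loops leave no trace and that the resulting level surfaces fit together. For smooth differential equations, the relation between continuity in the input and commutation of vector fields is classical [12], [13]. Here there are no vector fields, and our proof is topological. It draws on ideas from the theory of codimension-one foliations [14], [15], but it uses no theorem from [10]–[15].

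**Content of each section.** Section II fixes the setting, and Section III defines fundamental tasks and charts. Section IV contains the main results, and Section V gives examples. The longer proofs are in the appendix.

**Notation.** A signal, or path, is a continuous map on $[0,1]$. Maps on other compact intervals are rescaled to $[0,1]$. We write $hw$ for $h$ followed by $w$, which presupposes $h(1)=w(0)$. We write $\bar h$ for the reversal of $h$, and $[z,z']$ for the straight path from $z$ to $z'$. A point is identified with the constant path at that point. The supremum norm is $\|\cdot\|$.

## II. Setup and Background

### A. Dynamics

As in [1], the system is
$$\dot{\mathrm x}(t)=f(\mathrm x(t),\mathrm u(t),\mathrm d(t),t),\qquad \mathrm x(t)\in\mathbb R^n,$$
with measurable inputs $\mathrm u:\mathbb R\to\mathcal U$ and $\mathrm d:\mathbb R\to\mathcal D$.

**Assumption 1.** The sets $\mathcal U$ and $\mathcal D$ are compact subsets of Euclidean spaces. The map $f$ is continuous in $(x,u,d)$, measurable in $t$, and locally Lipschitz in $x$ uniformly in the other variables. Moreover, $|f|\le K(1+|x|)$ for some $K>0$.

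### B. Predicate signals and tasks

Let $Y\subset\mathbb R^k$ be nonempty, compact, and convex. Its points are the possible values of the predicates that a task monitors. Topological notions for subsets of $Y$ are relative to $Y$.

**Definition 1.** A **task** is a map $J:C([0,1],Y)\to\mathbb R$ with two properties.

- *Rate-independence:* $J(w\circ\kappa)=J(w)$ for every continuous nondecreasing surjection $\kappa:[0,1]\to[0,1]$.
- *Uniform continuity:* $|J(w)-J(w')|\le\omega(\|w-w'\|)$ for a continuous, strictly increasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

Every task is bounded. The robustness metric [17] of any untimed temporal logic formula is a task. So is any continuous function of finitely many tasks.

### C. Differential games and value functions

A **problem** consists of a system, a continuous predicate map $p:\mathbb R^n\times\mathbb R\to Y$, and a terminal time $T$. A trajectory $\mathrm x$ produces the signal $s\mapsto p(\mathrm x(s),s)$, whose restriction to $[t_1,t_2]$ we denote by $w_{[t_1,t_2]}$.

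Let $\Delta$ be the set of non-anticipative strategies. These are the maps $\delta$ from controls to disturbances such that, whenever two controls agree a.e. up to some time, so do their images. The value function is
$$V(x,t)=\inf_{\delta\in\Delta}\sup_{\mathrm u}J(w_{[t,T]}),\qquad t\le T,$$
where the trajectory starts from $x$ at time $t$ under $\mathrm u$ and $\delta(\mathrm u)$. A continuous performance functional has a continuous value function [1, Lemma 1], so $V$ is continuous.

### D. The GRA task and the canonical PDE

Given continuous functions $r$ and $q$, a signal $h$, and $\xi\in\mathbb R$, set
$$G_h(\xi)=\max\Big\{\max_{s\in[0,1]}\min\big\{r(h(s)),\min_{s'\le s}q(h(s'))\big\},\ \min\big\{\xi,\min_{s\in[0,1]}q(h(s))\big\}\Big\}.\tag{1}$$
The GRA functional with target $r$, constraint $q$, and terminal function $\ell$ is
$$J_{\rm GRA}[r,q,\ell](w)=G_w(\ell(w(1))).$$
Distributing min over max gives
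$$G_{hh'}=G_h\circ G_{h'},\qquad G_h\circ G_h=G_h.\tag{2}$$

Every GRA instance in [1] fits our setting. One rescales its three functions by a common increasing homeomorphism from $[-\infty,\infty]$ onto $[-1,1]$ and uses them as the coordinates of $p$.

With $H(x,t,\lambda)=\max_u\min_d\lambda\cdot f(x,u,d,t)$, the canonical PDE for obstacles $r(x,t)$ and $q(x,t)$ is
$$-\min\big\{q-v,\ \max\{r-v,\ \partial_tv+H(x,t,\nabla_xv)\}\big\}=0.\tag{3}$$
We use two facts about it. In both, $f$ is continuous for $t\in(S,T]$, and the data are continuous and real-valued.

**(F1)** [1, Theorem 3] The GRA value function is a viscosity solution of (3) on $\mathbb R^n\times(S,T)$. Its terminal value is $\min\{q,\max\{r,\ell\}\}$.

**(F2)** [1, Lemma 6] Let $S<s-R<s\le T$, and consider the cone
$$\mathcal C=\{(x,t): s-R<t<s,\ |x-x_0|<C(R-s+t)\}$$
with base $\mathcal B=\{|x-x_0|<CR\}\times\{s\}$. Suppose $|f|\le C$ on $\mathcal C$. Two continuous functions on $\mathcal C\cup\mathcal B$ that are viscosity solutions of (3) in $\mathcal C$ and agree on $\mathcal B$ are equal.

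## III. Fundamental Tasks

### A. Dynamic programming and backward separability

Corollary 1 of [1] says that the GRA value at an intermediate time summarizes everything that comes later. We take this property as a definition.

**Definition 2.** A task is **fundamental** if the following holds for any two problems with the same state and input spaces, and any time $S$ no later than either terminal time. If their dynamics and predicate maps agree for $t\le S$, and their value functions agree at $t=S$, then their value functions agree for all $t\le S$.

**Definition 3.** A task is **backward separable** if $J(w)\le J(w')$ implies $J(hw)\le J(hw')$ whenever $w(0)=w'(0)=h(1)$.

For $z\in Y$, let
$$a(z)=\inf_{w(0)=z}J(w),\qquad b(z)=\sup_{w(0)=z}J(w),\qquad I(z)=[a(z),b(z)].$$
Prefixing $[z',z]$ changes a score by at most $\omega(|z-z'|)$, so $a$ and $b$ are continuous.

If $J$ is backward separable, then
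$$J(hw)=\Psi_h(J(w))\tag{4}$$
for a nondecreasing function $\Psi_h$. The signals starting at $h(1)$ form a convex set, so the domain and range of $\Psi_h$ are intervals. Thus $\Psi_h$ is continuous, and it extends to a continuous nondecreasing map $I(h(1))\to I(h(0))$.

**Lemma 1.** *A task is fundamental if and only if it is backward separable. In that case, every problem satisfies*
$$V(x,t)=\inf_{\delta\in\Delta}\sup_{\mathrm u}\Psi_{w_{[t,S]}}\big(V(\mathrm x(S),S)\big),\qquad t\le S\le T.\tag{5}$$

*Proof.* See Appendix A. ∎

### B. Decided points and charts

Call $z$ **decided** if $a(z)=b(z)$, so that all signals starting at $z$ have the same score. Let $Y^\circ$ be the open set of undecided points. For example, every point with $r\ge q$ is decided for a GRA functional.

Relabeling the score by an increasing function that depends on the starting point does not affect backward separability. A classification must therefore allow such relabelings.

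**Definition 4.** A **chart** over $N\subseteq Y^\circ$ is a continuous real function $\varphi(z,y)$, defined for $z\in N$ and $y\in I(z)$ and strictly increasing in $y$, such that
$$\varphi\big(h(0),J(hw)\big)=G_h\big(\varphi(h(1),J(w))\big)\tag{6}$$
for every signal $h$ in $N$ and every continuation $w$ in $Y$. Here $G_h$ is formed with
$$r(z)=\varphi(z,a(z)),\qquad q(z)=\varphi(z,b(z)).$$

**Definition 5.** A task is **locally a GRA task** if

1. $J(hw)$ does not depend on $w$ when $h(1)$ is decided, and
2. every undecided point has a neighborhood that carries a chart.

In words, while the signal stays in a chart, the relabeled task is exactly a GRA task. The score of the rest of the signal enters as its terminal value.

## IV. Classification of the Fundamental Tasks

### A. The classification theorem

**Theorem 1 (Classification).** *Let $Y\subset\mathbb R^k$ be compact and convex, and let $J:C([0,1],Y)\to\mathbb R$ be rate-independent and uniformly continuous.*

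1. *$J$ is fundamental if and only if it is locally a GRA task.*
2. *If $J$ is fundamental, every compact convex subset of $Y^\circ$ carries a chart.*
3. *If $J$ is fundamental and no point is decided, there are continuous $r,q,\ell:Y\to\mathbb R$ and a continuous $\varphi$, strictly increasing in its second argument, such that*
$$\varphi\big(w(0),J(w)\big)=J_{\rm GRA}[r,q,\ell](w)\qquad\text{for every signal }w.$$

*Proof.* Suppose $J$ is fundamental. Lemma 1 supplies the maps $\Psi_h$. Proposition 1 in Appendix C, applied over a compact convex subset of $Y^\circ$, proves part 2. If $h(1)$ is decided, (4) shows that $J(hw)$ is independent of $w$. Hence $J$ is locally a GRA task. For part 3, take a chart over $Y$, set $\ell(z)=\varphi(z,J(z))$, and use a constant continuation in (6).

Conversely, suppose $J$ is locally a GRA task, and fix $h$. If $h$ meets a decided point, then $J(hw)$ is independent of $w$. Otherwise, split $h$ into finitely many pieces, each lying in a chart. Repeated use of (6) expresses $J(hw)$ as a nondecreasing function of $J(w)$. Now apply Lemma 1. ∎

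The substance of the theorem is Proposition 1, whose proof runs as follows. We view $\Psi_h$ as carrying scores along paths. If a small loop moved an interior score, repeating the loop would produce a repelling fixed point. Uniform continuity, applied to arbitrarily many repetitions, rules this out. Interior scores therefore travel on well-defined surfaces, which become the level sets of $\varphi$. A score leaves its surface only when it is pushed by the lower boundary $a$ or the upper boundary $b$. These two boundaries become the target and the constraint.

A **clamp** is a map $y\mapsto\min\{y_2,\max\{y_1,y\}\}$ with $y_1\le y_2$.

**Corollary 1 (Loops).** *Let $J$ be a fundamental task. If a loop $\lambda$ meets a decided point or is contractible in $Y^\circ$, then $\Psi_\lambda$ is a clamp. In particular, $J(\lambda\lambda w)=J(\lambda w)$ for every continuation $w$.*

*Proof.* In the first case $\Psi_\lambda$ is constant. In the second, $\lambda=F\circ\lambda_0$, where $F$ maps a closed disc continuously into $Y^\circ$ and $\lambda_0$ is the boundary loop. Proposition 1 applies over the disc to the maps $\Psi_{F\circ h}$. It shows that $\Psi_\lambda$ is conjugate to $G_{\lambda_0}$, which is idempotent by (2). A continuous, nondecreasing, idempotent map of a compact interval is the clamp onto its range. ∎

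### B. Characterization of the value function by the canonical PDE

**Theorem 2 (PDE characterization).** *Let $J$ be a fundamental task, and consider a problem whose dynamics are continuous for $t\in(S,T]$. Fix charts $\varphi_i$ over compact convex sets $N_i$ whose interiors cover $Y^\circ$, with associated functions $r_i,q_i$. Then $V$ is the unique continuous $v:\mathbb R^n\times(S,T]\to\mathbb R$ such that*

1. *$v(x,t)\in I(p(x,t))$ everywhere, and $v(x,T)=J(p(x,T))$;*
2. *for each $i$, the function $\varphi_i(p,v)$ is a viscosity solution of (3), with obstacles $r_i\circ p$ and $q_i\circ p$, on the interior of $\{(x,t):S<t<T,\ p(x,t)\in N_i\}$.*

*Proof.* See Appendix D. ∎

The charts depend only on the task, and the Hamiltonian is the usual one. Within our class, no fundamental task therefore requires a new local equation.

### C. Tasks that obey the principle of optimality

Definition 2 asks the task's own value to summarize the future. A weaker requirement is that the past should never reverse the ranking of two futures.

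**Definition 6.** A task obeys the **principle of optimality** if there are no signals $h,h'$ ending at a point $z$, and $w,w'$ starting at $z$, with
$$J(hw)<J(hw')\quad\text{and}\quad J(h'w)>J(h'w').$$

**Corollary 2.** *A task $J$ obeys the principle of optimality if and only if*
$$J(w)=\Theta\big(w(0),\hat J(w)\big),\tag{7}$$
*where $\hat J$ is a task that is locally a GRA task and each $\Theta(z,\cdot)$ is nondecreasing.*

*Proof.* If (7) holds, every $J(hw)$ is a nondecreasing function of $\hat J(w)$, so no reversal occurs.

Conversely, let $(h_j)$ be a dense sequence of signals, and define
$$\hat J(w)=\sum_{j\ge1}2^{-j}J\big(h_j\,[h_j(1),w(0)]\,w\big).$$
This is a task with the same modulus $\omega$.

Suppose $J(hw)>J(hw')$ for some $h$. By density, the same strict inequality holds for some term of the sum. By Definition 6, no term has the opposite strict inequality. Hence $\hat J(w)>\hat J(w')$.

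Thus $\hat J(w)\le\hat J(w')$ implies $J(hw)\le J(hw')$ for every $h$. Taking $h$ constant gives (7). Applying the implication to each term of the sum shows that $\hat J$ is backward separable. Lemma 1 and Theorem 1 complete the proof. ∎

The next consequence concerns only which signals succeed. An out-and-back excursion must either settle the outcome or be forgotten.

**Corollary 3 (Excursion test).** *Let a task $J$ obey the principle of optimality, and let $g$ start at $z$. Among signals $w$ starting at $z$, the set $\{w:J(g\bar gw)>0\}$ is empty, contains every signal, or equals $\{w:J(w)>0\}$.*

*Proof.* Use (7). The loop $g\bar g$ either meets a decided point of $\hat J$ or is contractible among its undecided points. By Corollary 1, it acts on the scores of $\hat J$ as a clamp onto some $[y_1,y_2]$.

The successful scores form an upper set. If this set contains $y_1$, every continuation succeeds. If it omits $y_2$, none does. Otherwise, clamping does not change membership. ∎

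## V. Examples

### A. Example 1: composite tasks that remain composite

The reach-always-avoid task [6], [8] asks the signal to meet $\mathcal R\subset Y$ and to remain in $\mathcal Q\subset Y$ throughout. Call it nondegenerate if $\mathcal Q\ne Y$ and some path $g$ in $\mathcal Q$ leads from a point $z\notin\mathcal R$ into $\mathcal R$.

The constant signal at $z$ fails, but it succeeds after the excursion $g\bar g$. A continuation that leaves $\mathcal Q$ fails even after the excursion. This contradicts all three alternatives of Corollary 3.

The reach-reach task asks the signal to meet both $\mathcal R_1$ and $\mathcal R_2$. Call it nondegenerate if, from some point $z$, each target can be reached without meeting the other. Let $g$ and $w'$ be such paths from $z$ to $\mathcal R_1$ and $\mathcal R_2$, respectively. Then $g\bar gw'$ succeeds, while $w'$ and $g\bar g$ both fail. This again contradicts Corollary 3. The same paths work if $\mathcal R_1$ must be visited first.

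Consequently, **no rate-independent, uniformly continuous functional that is positive exactly on the successful signals of one of these tasks is fundamental.** No such functional even obeys the principle of optimality. Within this class, redesigning the robustness metric cannot replace the decompositions of [6]–[9] by a single value function.

### B. Example 2: a fundamental task that is not a GRA task

Consider a vehicle that must circle a landmark. Let $Y$ be the closed unit disc, and call $\{|z|\le1/4\}$ the core. For $A,B>0$, set
$$q(z)=-A+(A+B)\min\{1,\max\{0,4|z|-1\}\}.$$
For a signal $w$, let $\tau$ be its first time in the core, with $\tau=1$ if there is none. Let $\alpha(s)$ be the signed angle swept during $[0,s]$, for $s\le\tau$, with $\alpha(0)=0$. Define
$$J(w)=\max_{s\le\tau}\min\Big\{\alpha(s)-A,\ \min_{s'\le s}\big(\alpha(s')+q(w(s'))\big)\Big\}.$$
A signal that stays in $\{|z|\ge1/2\}$ succeeds exactly when it gains an angle greater than $A$ before falling an angle $B$ behind its initial bearing.

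We check that $J$ is a fundamental task. It is rate-independent, and $-A\le J(w)\le q(w(0))$. For each $s_0\le\tau$, the score $J(w)$ is given by (1) over $[0,s_0]$, with target $\alpha-A$, constraint $\alpha+q\circ w$, and terminal value
$$\alpha(s_0)+J(w|_{[s_0,1]}).$$
This proves backward separability.

For two signals at distance $\varepsilon<1/8$, use this formula with $s_0$ equal to the smaller of their two times $\tau$. Their angles differ by $O(\varepsilon)$ up to $s_0$, and both remaining scores lie within $O(\varepsilon)$ of $-A$. Formula (1) is 1-Lipschitz in its data, so $J$ is uniformly continuous.

If $\lambda$ is one counterclockwise lap of the unit circle, then
$$J(\lambda^m)=\min\{2\pi m-A,\ B\}.$$
For $A=3\pi$, one lap fails and two laps succeed. By (2), every relabeled GRA functional on $Y$ gives $\lambda$ and $\lambda\lambda$ the same score. Hence $J$ is not one, and part 3 of Theorem 1 needs its hypothesis.

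Here $I(z)=[-A,q(z)]$, so the decided set is the core. The charts are $\varphi(z,y)=y+\theta(z)$, where $\theta$ is a local branch of the polar angle.

Take a planar system with continuous dynamics, and let $p$ be the nearest-point projection onto $Y$. By Theorem 2, $V$ is the unique continuous function with $-A\le v\le q$ and $v(\cdot,T)=-A$ that solves
$$-\min\big\{q-v,\ \max\{-A-v,\ \partial_tv+H(x,t,\nabla_xv+\nabla\theta)\}\big\}=0$$
outside the core in the viscosity sense. The field $\nabla\theta$ is single-valued, so no lap counter is added to the state. Encoding winding by a line integral is a familiar device in path planning [16].

### C. Continuity alone is not enough

**Counter-Example 1.** Keep $Y$, $\tau$, and $\alpha$ from Example 2. Let $\ell(z)=z_1$ and $q_0(z)=\max\{0,|z|-1/4\}$. Set $J(w)=\ell(w(1))$ if $\ell(w(1))\le0$, and otherwise set
$$J(w)=\min\Big\{e^{\alpha(\tau)}\ell(w(1)),\ \min_{s\le\tau}e^{\alpha(s)}q_0(w(s))\Big\}.$$

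This functional is bounded and rate-independent. It is also continuous: near a signal that meets the core, the term containing $q_0$ forces positive scores to be small. A prefix leaves nonpositive scores unchanged and maps positive scores monotonically to nonnegative ones. Thus $J$ is backward separable. It satisfies Definition 2, since the proof of Lemma 1 does not use uniformity of the continuity.

No point is decided. Yet for a lap $\lambda$ of the unit circle based at a point with small $z_1>0$, we have
$$J(\lambda^m)=\min\{e^{2\pi m}z_1,\ 3/4\},$$
so $J(\lambda\lambda)>J(\lambda)$. Part 3 of Theorem 1 and Corollary 1 therefore fail if uniform continuity is weakened to continuity.

## VI. Scope and Limitations

The classification concerns finite horizons, one scalar value function, and dynamic programming that is valid for every system and predicate map. A task that is not fundamental may still be easy for a particular system.

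Time may enter through the predicate map, but we do not classify functionals with running costs or sliding time windows. Discontinuous and merely continuous functionals are also outside the theorem. Finally, the charts are obtained by an existence argument and need not be smooth. We give no general numerical procedure for finding them.

## VII. Conclusion

For uniformly continuous, rate-independent functionals on a compact convex predicate space, dynamic programming forces the GRA form locally. The target and the constraint appear as the lowest and highest attainable scores, measured on a suitable scale. In this sense the GRA of [1] is the only local primitive of HJR, and its PDE is the only local equation. Globally there are more tasks, because charts need not fit together around the states at which the score is decided.

## Appendix

### A. Proof of Lemma 1

*Fundamental implies backward separable.* Fix $h$ and a continuous family $(w_m)_{m\in[0,1]}$ of signals starting at $h(1)$. Consider the scalar system $\dot{\mathrm x}=\beta(t)\mathrm u$ with $\mathcal U=[-1,1]$ and $\mathcal D=\{0\}$. Here $\beta\ge0$ is continuous, is supported in $[1,2]$, and has integral one.

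Let $T=3$ and $m(x)=\operatorname{dist}(x,2\mathbb Z)$. Define
$$p(x,t)=\begin{cases}h(t),&0\le t\le1,\\ h(1),&1\le t\le2,\\ w_{m(x)}(t-2),&2\le t\le3,\end{cases}$$
and extend $p$ constantly in time. From any state, the controller can select any $m\in[0,1]$ during $[1,2]$. Hence
$$V(\cdot,1)\equiv\max_mJ(w_m),\qquad V(\cdot,0)\equiv\max_mJ(hw_m).$$

Suppose $J(w)\le J(w')$. Move linearly from $w$ toward $w'$, stopping when the score first equals $J(w')$. This gives a family with $w_0=w$ and $\max_mJ(w_m)=J(w')$. Compare its problem with the problem for the constant family $w'$. Definition 2, with $S=1$, gives
$$J(hw)\le\max_mJ(hw_m)=J(hw').$$

*Backward separable implies (5).* We splice strategies as in the proof of [1, Theorem 1]. Let $W$ be the right side of (5), and fix $\varepsilon>0$. Choose $\delta_0\in\Delta$ that is $\varepsilon$-optimal for $W$.

For each prefix $h$ and state $x'$ with $h(1)=p(x',S)$, continuity and monotonicity of $\Psi_h$ give a strategy $\delta_{h,x'}$ such that
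$$\Psi_h\big(J(w_{[S,T]})\big)\le\Psi_h(V(x',S))+\varepsilon$$
for every control, starting from $(x',S)$.

Play $\delta_0$ until $S$, and then play $\delta_{h,x'}$ for the prefix and state that occurred. These depend only on the control up to $S$, so the combined strategy is non-anticipative. By (4), its payoff is at most $W+2\varepsilon$. Thus $V\le W$.

For the other inequality, fix $\delta$ and a control $\mathrm u_1$. They determine $h=w_{[t,S]}$ and $\mathrm x(S)$. Applying $\delta$ to the control that equals $\mathrm u_1$ until $S$ and $\mathrm u$ afterward defines a non-anticipative strategy in $\mathrm u$. The supremum of $J(w_{[S,T]})$ over these continuations is therefore at least $V(\mathrm x(S),S)$. Apply the continuous nondecreasing map $\Psi_h$, then take the supremum over $\mathrm u_1$ and the infimum over $\delta$. This gives $V\ge W$.

The right side of (5) involves only $V(\cdot,S)$ and the problem up to time $S$. Hence $J$ is fundamental. ∎

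### B. Transports and their equicontinuity

**Definition 7.** A **transport** over a compact convex set $Y$ consists of continuous functions $a\le b$, the intervals $I(z)=[a(z),b(z)]$, and a continuous nondecreasing map
$$I(\gamma(0))\to I(\gamma(1)),\qquad y\mapsto y\cdot\gamma,$$
for each path $\gamma$. We require the following, for a modulus $\omega$ as in Definition 1.

- **(T1)** The maps are invariant under reparametrization, constant paths act as the identity, and $y\cdot(\gamma\beta)=(y\cdot\gamma)\cdot\beta$.
- **(T2)** If $\gamma(0)=\gamma'(0)$, then $|y\cdot\gamma-y\cdot\gamma'|\le\omega(\|\gamma-\gamma'\|)$.

A backward separable task defines a transport by $y\cdot\gamma=\Psi_{\bar\gamma}(y)$. Both axioms hold on attained scores by (4), and they extend by continuity. A transport can be restricted to a compact convex subset. It can also be pulled back by a continuous map from a compact convex set, since that map is uniformly continuous.

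We call the elements of $I(z)$ levels. Two consequences of (T2) will be used repeatedly.

First, a path that stays within $\varepsilon$ of its starting point moves each level by at most $\omega(\varepsilon)$.

Second, $y\cdot\gamma$ is jointly continuous in $(y,\gamma)$. Indeed, suppose $y_j\to y$ and $\gamma_j\to\gamma$, and put $y_j'=y_j\cdot[\gamma_j(0),\gamma(0)]$. Then $y_j'\to y$, and (T2) gives $y_j\cdot\gamma_j-y_j'\cdot\gamma\to0$.

Let
$$E=\{(z,y):y\in I(z)\},\qquad E^\circ=\{(z,y):a(z)<y<b(z)\}.$$
The **lift** of $\gamma$ from $y$ is the continuous path $s\mapsto(\gamma(s),\,y\cdot\gamma|_{[0,s]})$. It is **free** if it lies in $E^\circ$.

A point $(z,y)\in E$ is **rigid** if $y\cdot\gamma$ depends only on $\gamma(1)$, for paths starting at $z$. The set $P$ of rigid points is closed by joint continuity. By (T1), a lift that starts in $P$ stays in $P$.

A point $(z,c)$ is **sensitive from above** if there are $\eta>0$, levels $y_j\downarrow c$, and paths $\gamma_j$ from $z$ with
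$$y_j\cdot\gamma_j\ge c\cdot\gamma_j+\eta.$$
Sensitivity from below is defined symmetrically. We will show that neither occurs.

**Lemma 2.** *If $(z,c)$ is sensitive from above, then it is rigid. Moreover, $y\cdot\beta>c\cdot\beta$ for every $y>c$ and every path $\beta$ from $z$. The symmetric statement holds from below.*

*Proof.* Choose $\varepsilon>0$ with $\omega(\varepsilon)<\eta$. Let $\gamma,\gamma'$ run from $z'$ to $z$, with $\|\gamma-\gamma'\|\le\varepsilon$. If $y\cdot\gamma>c\ge y\cdot\gamma'$, then for large $j$,
$$y\cdot\gamma\gamma_j\ge y_j\cdot\gamma_j\ge c\cdot\gamma_j+\eta\ge y\cdot\gamma'\gamma_j+\eta.$$
This contradicts (T2).

Any two paths from $z'$ to $z$ are joined by a linear homotopy. Hence the upper set
$$U(z')=\{y\in I(z'):y\cdot\gamma>c\}$$
does not depend on the choice of $\gamma$. In particular, $U(z)=(c,b(z)]$.

Let $\beta$ run from $z$ to $z'$. Then $y\cdot\beta\in U(z')$ if and only if $y\cdot\beta\gamma>c$, which holds if and only if $y>c$. Letting $y\downarrow c$ shows that $c\cdot\beta$ is the largest level outside $U(z')$. Both claims follow. ∎

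**Lemma 3.** *Suppose the lift of $\gamma$ from $y$ is free. Then*

1. *$y\cdot\gamma\bar\gamma=y$;*
2. *$y\cdot\gamma'=y\cdot\gamma$ for every $\gamma'$ that has the same endpoints and is sufficiently close to $\gamma$.*

*Consequently, $y\cdot\gamma$ is constant along any homotopy with fixed endpoints whose lifts from $y$ are all free.*

*Proof.* Both statements are immediate if the lift starts in $P$. Let $\Omega=E^\circ\setminus P$, which is open in $Y\times\mathbb R$.

(Step 1) We show that for each compact $Z\subset\Omega$ there is an $\varepsilon>0$ with the following property: $y\cdot\lambda=y$ for all $(z,y)\in Z$ and all loops $\lambda$ at $z$ of diameter at most $\varepsilon$.

Choose $\varepsilon$ so that, with $e=\omega(\varepsilon)$,
$$\{z\}\times[y-3e,y+3e]\subset\Omega\qquad\text{for all }(z,y)\in Z.$$
Suppose $y\cdot\lambda>y$. Every power $\lambda^j$ moves levels by at most $e$. The sequence $(y-2e)\cdot\lambda^j$ is monotone, so it converges to a fixed point of $\lambda$ in $[y-3e,y-e]$.

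Let $c$ be the largest fixed point below $y$. Then $\lambda$ raises every level in $(c,y]$, and the iterates of each such level eventually exceed $y$. Thus $(z,c)$ is sensitive from above. It is rigid by Lemma 2, although it lies in $\Omega$. This is a contradiction. The case $y\cdot\lambda<y$ is symmetric.

(Step 2) Suppose the whole lift of $\gamma$ lies in $\Omega$. Apply Step 1 to a compact neighborhood $Z\subset\Omega$ of the lift, and split $\gamma$ into short pieces $\gamma_1,\dots,\gamma_m$. Cancelling the small loops $\gamma_i\bar\gamma_i$, starting with $i=m$, proves statement 1.

Next, let $\alpha,\beta$ be short paths with the same endpoints, and suppose the lift of $\alpha$ from $y_0$ begins and ends in $Z$. Applying Step 1 at both ends gives
$$y_0\cdot\beta=y_0\cdot\alpha\bar\alpha\beta=y_0\cdot\alpha.\tag{8}$$

Split a nearby path $\gamma'$ at the same times as $\gamma$. Let $\pi_i$ be the segment from the end of $\gamma_i$ to the end of $\gamma_i'$, and let $\pi_0$ be constant. Put $y_i=y\cdot\gamma_1\cdots\gamma_i$ and $y_0=y$. For $\gamma'$ close enough to $\gamma$, equation (8) applies to $\alpha=\gamma_i\pi_i$ and $\beta=\pi_{i-1}\gamma_i'$. It gives
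$$(y_{i-1}\cdot\pi_{i-1})\cdot\gamma_i'=y_i\cdot\pi_i.$$
Since $\pi_m$ is constant, induction proves statement 2.

(Step 3) It remains to show that a free lift starting in $\Omega$ stays there. Otherwise, let $s_0>0$ be its first time in $P$, and write $\gamma^s=\gamma|_{[0,s]}$. Step 2 gives $y\cdot\gamma^s\overline{\gamma^s}=y$ for $s<s_0$. By (T2), this also holds at $s_0$. The initial point is then the transport of a rigid point, so it is rigid. This is a contradiction. ∎

Define
$$\rho_z(y,y')=\sup_{\gamma(0)=z}|y\cdot\gamma-y'\cdot\gamma|.$$
This is a metric on $I(z)$. It dominates $|y-y'|$, and transport does not increase it. Let
$$\varpi(\varepsilon)=\sup\{\rho_z(y,y'):z\in Y,\ |y-y'|\le\varepsilon\}.$$

**Lemma 4 (Equicontinuity).** *$\varpi(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Suppose $(z,c)$ is sensitive from above. For $y\ge c$, put $\sigma_y(z')=y\cdot[z,z']$. By Lemma 2, every path $\beta$ from $z$ satisfies
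$$c\cdot\beta=\sigma_c(\beta(1)),\qquad y\cdot\beta>\sigma_c(\beta(1))\quad(y>c).$$
In particular, $\sigma_c<b$ on $Y$, and lifts from levels $y>c$ stay strictly above $a$.

The paths $[z,z'][z',z'']$ form a compact family. Up to reparametrization, it contains the initial pieces of its members. By joint continuity, all their lifts from $y$ are free when $y>c$ is close enough to $c$. Moving the middle vertex to $z''$ and applying Lemma 3 gives
$$\sigma_y(z')\cdot[z',z'']=\sigma_y(z'').$$

Thus $y\cdot\gamma=\sigma_y(\gamma(1))$ for every polygonal path from $z$, and by (T2) for every path from $z$. But $\sigma_y\to\sigma_c$ uniformly as $y\downarrow c$, which contradicts sensitivity. The same argument applies from below. Hence $\rho_z(y,c)\to0$ as $y\to c$, at every $(z,c)\in E$.

For uniformity, suppose $(z_j,y_j)$ and $(z_j,y_j')$ both tend to $(z,c)$, and put $\pi_j=[z_j,z]$. Comparing any path $\gamma$ from $z_j$ with $\pi_j\bar\pi_j\gamma$ gives
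$$\rho_{z_j}(y_j,y_j')\le\rho_z(y_j\cdot\pi_j,\ y_j'\cdot\pi_j)+2\omega(|z_j-z|)\longrightarrow0.$$
Compactness of $E$ finishes the proof. ∎

### C. Construction of the charts

We need one elementary topological fact.

**Lemma 5.** *Let $W$ be a nonempty, connected, open subset of a compact convex set $Y$. Let $\theta:W\to(0,1)$ be continuous, with $\min\{\theta,1-\theta\}\to0$ at $\partial W$. Then $\theta$ extends to a continuous map $Y\to[0,1]$ whose values off $W$ lie in $\{0,1\}$.*

*Proof.* The map $\theta\bmod1$, extended by zero, is continuous from $Y$ to $\mathbb R/\mathbb Z$. Since $Y$ is convex, it has a continuous real-valued lift. Since $W$ is connected, we may choose this lift to equal $\theta$ on $W$. Its range is an interval that meets $(0,1)$ and is contained in $(0,1)\cup\mathbb Z$. The range therefore lies in $[0,1]$. ∎

**Proposition 1.** *Consider a transport over a compact convex set $Y$, with $a<b$ everywhere. There is a continuous $\varphi:E\to\mathbb R$, strictly increasing in $y$, such that*
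$$\varphi(\gamma(1),y\cdot\gamma)=G_{\bar\gamma}\big(\varphi(\gamma(0),y)\big)\tag{9}$$
*for every path $\gamma$ and level $y$. Here $G$ is formed with $r(z)=\varphi(z,a(z))$ and $q(z)=\varphi(z,b(z))$.*

*Proof.* Replace $y$ by $(y-a(z))/(b(z)-a(z))$. This change is uniformly continuous on $E$, so (T2) holds with a new modulus. We may thus assume $E=Y\times[0,1]$. Define $\rho$ and $\varpi$ in these coordinates.

By Lemma 3, the reversal of a free lift is a free lift. Being joined by a free lift is therefore an equivalence relation on $E^\circ$. We call its classes **leaves**.

If the lifts of $\gamma$ from $y<y'$ are free, so are the lifts from all intermediate levels. Transport along $\gamma$ then maps $[y,y']$ bijectively onto $[y\cdot\gamma,y'\cdot\gamma]$, with inverse given by $\bar\gamma$. Neither map increases $\rho$, so both are $\rho$-isometries.

**(Step 1) Each leaf has at most one point over each $z$.**

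For $y\le y'$ and $\varepsilon>0$, let $n_z(y,y';\varepsilon)$ be the largest number of subintervals of $[y,y']$ that have disjoint interiors and endpoints at $\rho_z$-distance at least $\varepsilon$. This number is finite by Lemma 4. If $y<y'$, it tends to infinity as $\varepsilon\to0$. For $y\le y'\le y''$,
$$0\le n_z(y,y'';\varepsilon)-n_z(y,y';\varepsilon)-n_z(y',y'';\varepsilon)\le1,$$
because at most one subinterval contains $y'$ in its interior.

Let $\nu_z(y,y')$ be the class of $n_z(y,y';\cdot)$ in the additive group of real functions of $\varepsilon\in(0,1)$ modulo bounded functions. Set $\nu_z(y',y)=-\nu_z(y,y')$. Then
$$\nu_z(y,y')+\nu_z(y',y'')=\nu_z(y,y'')$$
for all triples, and $\nu_z(y,y')=0$ only if $y=y'$. Moreover, $\nu$ is unchanged when both levels are transported along the same path by free lifts.

Fix $\varepsilon_0>0$ with $\omega(\varepsilon_0)<1/2$. A path that stays within $\varepsilon_0$ of its starting point has a free lift from $1/2$. By Lemma 3, it acts on $1/2$ as the segment between its endpoints does. For $|z-z'|\le\varepsilon_0/2$, define
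$$\chi(z,z')=\nu_{z'}\big(\tfrac12\cdot[z,z'],\ \tfrac12\big).$$
For three points with mutual distances at most $\varepsilon_0/2$, transporting this pair of levels along $[z',z'']$ gives
$$\chi(z,z')+\chi(z',z'')=\chi(z,z'').\tag{10}$$

It follows that $\chi$ sums to zero around every closed polygon with edges of length at most $\varepsilon_0/4$. To see this, contract the polygon to a point by finitely many small homotheties. Apply (10) to two triangles in each of the resulting small quadrilaterals.

Now let a loop $\lambda$ have a free lift. Split it into pieces $\lambda_1,\dots,\lambda_m$ of diameter at most $\varepsilon_0/4$. Let $(z_i,y_i)$, for $0\le i\le m$, be the successive endpoints of the lifted pieces. Then
$$\nu_{z_{i-1}}(\tfrac12,y_{i-1})=\nu_{z_i}(\tfrac12\cdot\lambda_i,\ y_i)=\chi(z_{i-1},z_i)+\nu_{z_i}(\tfrac12,y_i).$$
Summing gives $\nu_{z_0}(y_0,y_m)=0$. Hence $y_m=y_0$, as claimed.

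**(Step 2) The leaves extend to ordered continuous graphs.**

By Step 1, a leaf is the graph of a function $\sigma:O\to(0,1)$, where $O\subseteq Y$ is path-connected. Short segments have free lifts, so $O$ is open and $\sigma(z')=\sigma(z)\cdot[z,z']$ near each $z\in O$. In particular, $\sigma$ is continuous.

The graph of $\sigma$ over any path in $O$ is a free lift. Indeed, the lift agrees with the graph while it is free, and by continuity there is no first time at which it ceases to be free.

Suppose $z_j\in O$ tends to $z$ and $\sigma(z_j)$ stays in a compact subset of $(0,1)$. The lift of $[z_j,z]$ is then free for large $j$, so $z\in O$. Hence Lemma 5 applies, and $\sigma$ extends continuously to $Y$ with values in $\{0,1\}$ off $O$.

Fix a base point $z_*$. For $c\in(0,1)$, let $\sigma_c$ be the extended function of the leaf through $(z_*,c)$, and let $O_c=\{0<\sigma_c<1\}$. By Step 1, different values of $c$ give disjoint leaves.

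Let $c<c'$. The functions $\sigma_c$ and $\sigma_{c'}$ cannot agree at any point of the connected set $O_c\cup O_{c'}$. Hence $\sigma_c<\sigma_{c'}$ there. It follows that
$$\{\sigma_c>\sigma_{c'}\}=\{\sigma_c=1,\ \sigma_{c'}=0\}.$$
This set is both open and closed, and it omits $z_*$. It is therefore empty, so $\sigma_c\le\sigma_{c'}$ on $Y$.

**(Step 3) Leaves that are close somewhere are close over $z_*$.**

Let $c<c'$ and $z\in O_c\cap O_{c'}$. Suppose
$$e:=\rho_z(\sigma_c(z),\sigma_{c'}(z))<1.$$
We claim that $c'-c\le e$.

Let $W$ be the component of $O_c\cap O_{c'}$ that contains $z$. Free transport is a $\rho$-isometry, so the $\rho$-distance between the two leaves equals $e$ throughout $W$. It suffices to prove that $z_*\in W$.

On $W$ we have $0<\sigma_{c'}-\sigma_c\le e$. The denominator of
$$\theta=\frac{\sigma_c}{\sigma_c+1-\sigma_{c'}}$$
thus lies in $[1-e,1]$. At each point of $\partial W$, one of the two functions lies in $\{0,1\}$. Since they are ordered, either $\sigma_c=0$ or $\sigma_{c'}=1$ there. Lemma 5 therefore extends $\theta$ to $Y$.

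Suppose $z_*\notin W$ and $\theta(z_*)=0$. Follow a path in $O_c$ from $z$ to $z_*$. Its first point with $\theta=0$ is a limit of points with $0<\theta<1$. These points lie in $W$, where $\sigma_c\le\theta$. So $\sigma_c$ vanishes at a point of $O_c$, which is impossible.

If instead $\theta(z_*)=1$, use a path in $O_{c'}$ and the inequality $1-\sigma_{c'}\le1-\theta$ on $W$. This proves the claim.

**(Step 4) Definition of $\varphi$.**

For $y\in(0,1)$, set
$$\varphi_{z_*}(z,y)=\operatorname{Leb}\{c\in(0,1):\sigma_c(z)<y\}.$$
At most one $c$ satisfies $\sigma_c(z)=y$. Dominated convergence then shows that $\varphi_{z_*}$ is continuous on $E^\circ$.

If $y<y'$ and $\varpi(y'-y)<1$, Step 3 gives
$$0\le\varphi_{z_*}(z,y')-\varphi_{z_*}(z,y)\le\varpi(y'-y).$$
By Lemma 4, $\varphi_{z_*}$ extends continuously to $E$.

This function is constant along free lifts. Indeed, along such a lift, $\sigma_c(z)-y$ can vanish for at most one $c$. For every other $c$, it keeps its sign.

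Choose a dense sequence $(z_j)$ in $Y$, and define
$$\varphi=\sum_{j\ge1}2^{-j}\varphi_{z_j}.$$
Then $\varphi$ is continuous, nondecreasing in $y$, and constant along free lifts.

Given $z$ and $0<y<y'<1$, choose $z_j$ so close to $z$ that the lifts of $[z,z_j]$ from $[y,y']$ are free. They end in a nondegenerate interval over $z_j$. Hence $\varphi_{z_j}(z,y')>\varphi_{z_j}(z,y)$, and $\varphi$ is strictly increasing in $y$.

**(Step 5) The GRA formula.**

Use $\xi=\varphi(z,y)$ as the level coordinate. The levels over $z$ are now $[r(z),q(z)]$, with $r<q$. First consider a path $\gamma$ for which
$$r^*:=\max_sr(\gamma(s))\ <\ \min_sq(\gamma(s))=:q_*.$$

A lift starting from $\xi\in(r^*,q_*)$ keeps that level while it is free. It therefore never reaches either boundary. By continuity, all levels in $[r^*,q_*]$ are preserved along $\gamma$, and likewise along each subpath.

A lift starting above $q_*$ stays at or above $q_*$ by monotonicity. It equals $q_*$ when $q\circ\gamma$ attains its minimum, and it keeps that level afterward. Symmetrically, a lift starting below $r^*$ ends at $r^*$. Transport along $\gamma$ is thus
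$$\xi\mapsto\max\{r^*,\min\{\xi,q_*\}\}=G_{\bar\gamma}(\xi).$$

Every path is a finite concatenation of paths of this kind. Equation (9) follows from (T1) and (2). ∎

### D. Proof of Theorem 2

For a continuous $g$ with $g(x)\in I(p(x,s))$, write
$$(\mathcal T_{t,s}g)(x)=\inf_{\delta\in\Delta}\sup_{\mathrm u}\Psi_{w_{[t,s]}}\big(g(\mathrm x(s))\big).$$
Call a cone as in (F2) **admissible** for chart $i$ if, on its closure, $p\in N_i$ and $|f|<C$. A trajectory starting in such a cone stays in it until it reaches the base.

(Step 1: existence) Fix an admissible cone with base time $s$. Extend the functions
$$r_i\circ p,\qquad q_i\circ p,\qquad \varphi_i(p(\cdot,s),g)$$
continuously from the closed cone and its base to a GRA instance with terminal time $s$.

Continuous nondecreasing maps of compact intervals commute with infima and suprema. By (6), extended to all levels by continuity, $\varphi_i(p,\mathcal T_{t,s}g)$ equals the value function of this instance on the cone. By (F1), it solves (3) there. It is continuous up to the base, where it equals $\varphi_i(p,g)$.

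Take $g=V(\cdot,s)$ and use (5). Every point of the open set in condition 2 lies in an admissible cone, so $V$ satisfies that condition. Condition 1 follows from the definition of $V$.

(Step 2: uniqueness) Let $v$ satisfy both conditions. Step 1 with $g=v(\cdot,s)$, together with (F2), gives
$$v(x,t)=(\mathcal T_{t,s}v(\cdot,s))(x)\tag{11}$$
in every admissible cone with base time $s$.

Fix $t_1\in(S,T)$ and a large $M$. By Assumption 1, the compact set
$$Z=\{(x,t):t_1\le t\le T,\ 1+|x|\le Me^{Kt}\}$$
is forward invariant up to time $T$. Using the metric $\rho$ for the transport of $J$, define
$$e(t)=\sup_{x:(x,t)\in Z}\rho_{p(x,t)}\big(v(x,t),V(x,t)\big).$$
Then $e(T)=0$.

Fix $\eta>0$. The interiors of the $N_i$ cover the compact set $\{b-a\ge\eta\}$. By a Lebesgue number argument and local uniform continuity of $p$, there is an $R>0$ with the following property. If $(x,t)\in Z$, $(b-a)(p(x,t))\ge\eta$, and $t<s\le\min\{t+R,T\}$, then $(x,t)$ lies in an admissible cone of height $2R$ whose base is centered at $(x,s)$.

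At such a point, apply any transport $y\mapsto y\cdot\gamma$ from $p(x,t)$ to both (5) and (11). It commutes with the infimum and the supremum. For each play, the two resulting payoffs are transports of $v(\mathrm x(s),s)$ and $V(\mathrm x(s),s)$ along the same path. They therefore differ by at most $e(s)$. Taking the supremum over $\gamma$ gives
$$\rho_{p(x,t)}\big(v(x,t),V(x,t)\big)\le e(s).$$

At every other point of $Z$, condition 1 gives $|v-V|<\eta$, so the $\rho$-distance is at most $\varpi(\eta)$. Thus
$$e(t)\le\max\{e(s),\varpi(\eta)\}\qquad\text{whenever }t_1\le t<s\le\min\{t+R,T\}.$$
Backward induction gives $e\le\varpi(\eta)$ on $[t_1,T]$. Letting $\eta\to0$ and using Lemma 4 shows that $v=V$ on $Z$. Since $M$ and $t_1$ were arbitrary, $v=V$ everywhere. ∎
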